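# Harmful Overfitting near the Critical Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Karhadkar, Sietsema, Needell and Montúfar give the lower bound $C\gamma^{-pd/(kp-d)}$ for the excess risk of interpolators whose $W^{k,p}(\mathbb R^d)$ norm is within a factor $\gamma$ of the minimum. We determine the order of the best constant $C$ as $\varepsilon=kp-d$ decreases to zero, for Gaussian noise and a range of $\ell^q$ losses. It is $\varepsilon^{2-2k/d}$ if $d/2\le k<d$, and $\varepsilon^2$ if $k<d/2$. The constant vanishes because, in this limit, minimum-norm interpolation acts as penalized regression with the loss $|\hat y-y|^{d/k}$. When $p$ decreases to $d/k$ at a suitable speed, the exact minimizer converges in fixed dimension to the Bayes predictor of that loss. For $k>d/2$ and the usual Sobolev norm, it can attain the minimax rate.

## 1 Introduction

A predictor that reproduces noisy labels exactly can still approach the Bayes risk. Such benign overfitting is well understood for linear models with many more features than samples. In fixed dimension, results for standard smoothness norms mostly point the other way.

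A general result of this kind is due to Karhadkar et al. (2026). They consider $W^{k,p}(\mathbb R^d)$ with $d<kp<1.5d$, general losses and general noise. Their theorem states that, for large samples, every interpolator with at most $\gamma$ times the minimum norm has excess risk at least $C\gamma^{-pd/(kp-d)}$. The dependence of $C$ on $p$ is left unspecified. If $C$ could be taken uniform in $p$, tuning the norm would never help. We show that it cannot, and we find how fast it must decay.

### Our contributions

Fix $1\le k<d$ and put $\varepsilon=kp-d$.

- **The optimal constant.** Theorem 3.3 gives a lower bound and matching examples. The best constant has order $\varepsilon^{2-2k/d}$ for $k\ge d/2$ and $\varepsilon^2$ for $k<d/2$. The exponent therefore jumps from $1$ to $2$ as $k/d$ drops below $1/2$.
- **An implicit loss.** For small $\varepsilon$, near-minimizers estimate the minimizer of $\mathbb E[|y-t|^{d/k}\mid x]$ over $t$ (Theorem 3.4). For skewed noise and $d\ne2k$, this generally differs from the conditional mean.
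- **Benign overfitting inside the harmful range.** With symmetric noise, the exact minimizer is consistent along suitable sequences $p_n\downarrow d/k$. It can be rate optimal when $k>d/2$ (Corollary 3.5).

**Organization:** Section 2 discusses earlier work and Section 3 states the results. Section 4 presents the supporting estimates, from which Section 5 derives the theorems. The estimates are proved in the appendices.

## 2 Related work

Inconsistency of minimum-norm interpolation in Hilbertian Sobolev spaces was proved by Rakhlin and Zhai (2019) and Buchholz (2022). Haas et al. (2023) extended it to estimators of comparable norm, and Yang (2025) studied stronger error norms. The closest work is Karhadkar et al. (2026). We borrow their setting and their use of bumps on nearest-neighbor balls, but none of their lemmas. In particular, we avoid their local oscillation bound, which as stated fails for locally affine functions when $k\ge2$.

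Consistent interpolators in fixed dimension can be built from singular kernels (Devroye et al., 1998; Belkin et al., 2019) or by adding a narrow spike to a smooth kernel (Haas et al., 2023). Barzilai et al. (2025) show that singular Nadaraya–Watson rules are benign exactly at a critical exponent. Under a Gaussian universality ansatz, Mallinar et al. (2022) predict an excess risk proportional to $s-1$ for kernels with eigenvalues $j^{-s}$. This agrees with our order $\varepsilon$ in the nearly Hilbertian case $d=2k$. In sparse linear regression, Donhauser et al. (2022) obtain fast rates by letting the exponent of an $\ell_p$ norm approach $1$.

Two of our ideas come from analysis. For $k=1$, a point has capacity of order $(p-d)^{p-1}$, with extremal profile $1-|x|^{(p-d)/(p-1)}$; see Brasco et al. (2023, §1.3). Also, many small constraints act like a zeroth-order penalty. This is the "strange term" of Cioranescu and Murat (1982), studied near the critical exponent by Sigalotti (2008). We need a version for higher derivatives and random data, with relative error $O(\varepsilon)$.

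## 3 Setup and main result

Let $1\le k<d$ be integers, and set $p_0=d/k$ and $\varepsilon=kp-d>0$. We equip $W^{k,p}(\mathbb R^d)$ with either of the norms
$$\|f\|=\Big(\sum_{|\alpha|\le k}\|D^\alpha f\|_p^\nu\Big)^{1/\nu},\qquad \nu\in\{1,p\}.$$
Karhadkar et al. use $\nu=1$, while $\nu=p$ is the usual choice.

The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. copies of $(x,y)$. The input $x$ lies in a bounded open set $\Omega\subset\mathbb R^d$ with $C^1$ boundary. Let $f^*$ be an interpolator of least norm. An interpolator $f$ is *approximately norm minimizing with factor $\gamma$*, or $\gamma$-ANM, if $\|f\|\le\gamma\|f^*\|$.

Fix $q\in(1,2]$. For the target $m$ defined below, put
$$H(t)=\min(t^2,|t|^q),\qquad \mathcal E(f)=\int_\Omega H(f-m).$$

**Notation:** Positive constants $c,C$ may depend on $k,d,q,\Omega$ and the constants in the assumptions, but never on $n,\varepsilon,\gamma$. We always take $\varepsilon$ below such a constant, so $\varepsilon^{O(\varepsilon)}\asymp1$. A prime on an exponent denotes its conjugate, and $\langle z_i\rangle=n^{-1}\sum_iz_i$. "Whp" means with probability tending to one as $n\to\infty$ with all other parameters fixed. The notation $O_P$ is uniform in $n$, in $\varepsilon$, and in the function under consideration.

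### 3.1 Assumptions on the data distribution

**Assumption 3.1 (Inputs).** The density of $x$ lies between two positive constants on $\Omega$.

**Assumption 3.2 (Labels).** We have $y=m(x)+\xi$, where $\|m\|\le C$ for all exponents $p$ considered. Almost surely,
$$\mathbb E[e^{c\xi^2}\mid x]\le 2,\qquad \mathbb E[\xi^2\mid x]\ge c,\qquad \mathbb E[|\xi|^{p_0-1}\operatorname{sgn}\xi\mid x]=0.$$

The last condition identifies $m$ as the Bayes predictor for the loss $|\hat y-y|^{d/k}$. It holds whenever $\xi$ is conditionally symmetric.

In the *Gaussian model*, $\xi\sim N(0,1)$ is independent of $x$. Then $\mathbb E|\xi-t|^q-\mathbb E|\xi|^q\asymp H(t)$, so the excess risk $\mathcal R(f)$ for the loss $|\hat y-y|^q$ satisfies $\mathcal R(f)\asymp\mathcal E(f)$.

### 3.2 Main theorem

Define $\Psi$ and $\beta$ as follows.

| | $2k>d$ | $2k=d$ | $2k<d$ |
|---|---|---|---|
| $\Psi$ | $\varepsilon^{2-2k/d}$ | $\varepsilon$ | $\varepsilon^2$ |
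| $\beta$ | $\varepsilon^{2-2k/d}$ | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon$ |

**Theorem 3.3.** *Consider the Gaussian model.*

*(a) There are $c,\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$ and $\gamma\ge1$, whp every $\gamma$-ANM interpolator satisfies*
$$\mathcal R(f)\ge c\,\Psi\,\gamma^{-pd/(kp-d)}.$$

*(b) If $2k>d$, assume $q<d/k$. For each $\eta>0$ there are $C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$. Take $\gamma=1$ if $2k>d$, and any $\gamma\ge1+C\varepsilon\log(1/\varepsilon)$ if $2k\le d$. For all large $n$, with probability at least $1-\eta$, some $\gamma$-ANM interpolator satisfies*
$$\mathcal R(f)\le C\,\Psi\,\gamma^{-pd/(kp-d)}.$$

The next result is a finite-sample bound and does not need Gaussian noise. Put $\tilde n=n\varepsilon^{p_0-1}$. Let $b_n=1/\tilde n$ if $\nu=p$, and $b_n=\tilde n^{-k/d}+n^{-1/d}$ if $\nu=1$.

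**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $q<d/k$. For each $\eta>0$ there are $C,\varepsilon_0>0$ such that the following holds when $\varepsilon\le\varepsilon_0$ and $\tilde n\ge C$. With probability at least $1-\eta$, every $\gamma$-ANM interpolator with $\gamma\le2$ satisfies*
$$\mathcal E(f)\le C(\beta+b_n+\gamma-1).$$

Since $\int_\Omega|f-m|^s\le C\mathcal E(f)^{s/2}+\mathcal E(f)$ for $1\le s\le q$, substitution gives the following.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $\varepsilon=\varepsilon_n\to0$.*

*(a) If $n\varepsilon_n^{d/k-1}\to\infty$, then $f^*\to m$ in $L^q(\Omega)$ in probability.*

*(b) If $2k>d$, $\nu=p$ and $\varepsilon_n=n^{-kd/((d-k)(d+2k))}$, then $\|f^*-m\|_{L^1(\Omega)}=O_P(n^{-k/(2k+d)})$.*

The rate in (b) is minimax optimal (Stone, 1982). To illustrate the implicit loss, let the labels be Bernoulli with mean $\pi$. The limit in (a) is then $\pi^s/(\pi^s+(1-\pi)^s)$ with $s=k/(d-k)$.

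## 4 Proof overview and supporting results

Because $\gamma$ is raised to the power $pd/\varepsilon$, norms must be computed to relative accuracy $O(\varepsilon)$. The argument has three parts.

1. We find the cost of fitting one label to this accuracy.
2. The total cost resembles a penalized $\ell^p$ regression objective, whose fluctuations we bound.
3. We compare the minimum norm with the norm needed to achieve a given risk.

Write $h=n^{-1/d}$ and $a=\varepsilon/(p-1)$. For a field $F=(F_\alpha)_{|\alpha|=k}$, let $[F]$ be the $\ell^\nu$ norm of $(\|F_\alpha\|_p)_\alpha$. The dual norm $[F]_*$ is the $\ell^{\nu'}$ norm of $(\|F_\alpha\|_{p'})_\alpha$. The unit sphere is $\mathbb S$.

### 4.1 The cost of fitting a label

**Lemma 4.1.** *There is $A\asymp1$ such that the following hold with $\kappa=A^pa^{p-1}$.*

*(a) There is a field $\sigma$, homogeneous of degree $k-d$, such that $\varphi(0)=\int\sigma\cdot D^k\varphi$ for all compactly supported $\varphi\in W^{k,p}$, and $[\sigma1_{B(0,r)}]_*^{p'}=A^{-p'}r^a/a$.*

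*(b) There is $U\in W^{k,p}$, supported in the unit ball, with $U(0)=1$ and*
$$[D^kU]^p\le(1+C\varepsilon)\kappa,\qquad \kappa_\alpha:=\|D^\alpha U\|_p^p\ge c\kappa\quad(|\alpha|=k).$$
*Moreover, $|U(x)|\le C\min(1,a\log(2/|x|))$ on the ball, and $|D^jU(x)|\le a|x|^{a-j}\Xi(x/|x|)$ for $1\le j\le k$, where $\|\Xi\|_{L^p(\mathbb S)}\le C$.*

The natural scale of $\|f^*\|^p$ is thus
$$N=n\kappa h^{-\varepsilon}=\kappa h^{-kp}\ge c\tilde n.$$
Let $\delta_i$ be the distance from $x_i$ to the nearest other input. Put $r_i=\min(h,\delta_i/2)$, so the balls $B_i=B(x_i,r_i)$ are disjoint. Define the weight $w(z)=(1+\log(r_i/|z-x_i|))^{-2}$ on $B_i$, and $w=1$ elsewhere.

**Lemma 4.2.** *Let $u\in W^{k,p}$ and $F=\sum_i\zeta_iU((\cdot-x_i)/r_i)$ with $\zeta_i\in\mathbb R$. Then*
$$[D^k(u+F)]^p\le N\big\langle(1+C\varepsilon h/r_i)|\zeta_i|^p\big\rangle+C\int w^{1-p}|D^ku|^p,$$
*and $\|D^jF\|_p^p\le C\varepsilon h^pN\langle|\zeta_i|^p\rangle$ for $j<k$.*

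The converse uses local averages. For each $\rho$ up to a constant $\rho_0$, partition $\Omega$ into *cells* $Q$ of diameter less than $C_0\rho$, each containing a ball $B_Q$ of radius $\rho$ (Appendix A). On $Q$, let $\Pi_\rho f$ be the $L^2(B_Q)$ projection of $f$ onto polynomials of degree less than $k$. We assume $h\le\rho_0$ and fix a large ball $\Omega'$ containing all balls used below.

Let $M_i$ count the inputs in $B(x_i,2C_0h)$, and put
$$T_i=M_i^{p_0'}\log\frac{eh}{r_i},\qquad \lambda_i=|\xi_i|^{p_0-1}\operatorname{sgn}\xi_i,$$
$$Z=\langle|\xi_i|^p\rangle,\qquad J(f)=\|D^kf\|_{L^q(\Omega')}^p/N.$$
By Assumption 3.2, there is $C_1$ with $\mathbb P(C_1^{-1}\le|\xi|\le C_1\mid x)\ge c$. Let $I$ be the set of indices with $C_1^{-1}\le|\xi_i|\le C_1$ and $T_i\le\varepsilon^{-\vartheta}$. The small constant $\vartheta\le1/2$ is fixed in Appendix B.3.

Below, $Y$ denotes any nonnegative random variable that does not depend on the function considered, is $O_P(1)$, and is at most $C$ whp. Lemmas 4.3–4.5 assume $q<p_0$.

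**Lemma 4.3.** *Let $0<t\le1$ and $f\in W^{k,p}$. Then*
$$\frac{[D^kf]^p}{N}\ge cJ(f)+t^{-\varepsilon}\big\langle(1+C\varepsilon T_i)^{1-p}|f(x_i)-\Pi_{th}f(x_i)|^p\big\rangle.$$
*If we write $f(x_i)-\Pi_{th}f(x_i)=\xi_i-G_i$, the average on the right is at least*
$$Z-p\langle\lambda_iG_i\rangle+c\langle1_{i\in I}H(G_i)\rangle-\varepsilon Y.$$

### 4.2 Fluctuations of the regression objective

Let $\Theta(t)$ equal $t^{k-d/2}$, $(1+\log t)^{1/2}$ or $1$ according as $2k>d$, $2k=d$ or $2k<d$.

**Lemma 4.4.** *Fix $t$ with $0<th\le\rho_0$. The following hold for all $g\in W^{k,p}$.*

*(a) If $0<\tau\le\min(t^d,t^{d/2})$, then $\langle\lambda_i\Pi_{th}g(x_i)\rangle\le\tau^{-1}\int_\Omega H(g)+\tau t^{-d}Y$.*

*(b) If $t\ge1$ and $\theta>0$, then $\langle\lambda_i(\Pi_hg-\Pi_{th}g)(x_i)\rangle\le\theta J(g)+C_\theta\,\varepsilon\,\Theta(t)^{p_0'}Y$.*

**Lemma 4.5.** *Let $\tilde n\ge C$. Outside an event of probability $Ce^{-cn}$, every $g\in W^{k,p}$ with $g(x_i)=\xi_i$ for all $i$ satisfies*
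$$\int_\Omega H(g)\le C\langle1_{i\in I}H(\Pi_hg(x_i))\rangle+CJ(g)+O_P(\varepsilon)\big(1+[D^kg]^p/N\big).$$

### 4.3 The minimum norm and the price of small risk

In the Gaussian model, let $\mu_p=\mathbb E|\xi|^p$ and define the normalized costs
$$e(g)=\frac{[D^kg]^p}{N\mu_p},\qquad e^*=\frac{\|f^*\|^p}{N\mu_p}.$$
Put $t_*=\varepsilon^{-1/d}$ if $2k=d$, and $t_*=1$ otherwise.

**Proposition 4.6.** *Whp, $e^*\le(1+C\varepsilon)t_*^{-\varepsilon}$. If $2k=d$, then also $e^*\ge(1-C\varepsilon)t_*^{-\varepsilon}$ whp. If $2k>d$, then $e^*\le1-c_0\Psi$ whp, for a constant $c_0>0$.*

**Proposition 4.7.** *Fix $0<t\le t_*$. Whp, every $g\in W^{k,p}$ with $g(x_i)=\xi_i$ for all $i$ has the following properties.*

*(a) If $\int_\Omega H(g)\le\varepsilon^2t^d$, then $e(g)\ge(1-C\varepsilon)t^{-\varepsilon}$.*

*(b) If $2k>d$ and $\int_\Omega H(g)\le c\Psi$, then $e(g)\ge1-c_0\Psi/4$.*

These statements explain the three regimes. For $2k<d$, disjoint bumps are optimal to the required accuracy. For $2k=d$, it pays to widen each bump until it covers about $1/\varepsilon$ inputs. For $2k>d$, a larger saving comes from a smooth component that follows local averages of the noise.

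## 5 Proofs of the main theorems

**Proof of Theorem 3.4.** Apply Lemma 4.2 with $u=m$ and $\zeta_i=\xi_i$, and use the moment bounds of Appendix A. The interpolator $m+F$ satisfies $[D^k(m+F)]^p/N\le Z+O_P(\varepsilon+1/N)$. The $p$-th powers of its lower-order norms are $O_P(1+\varepsilon h^pN)$. Since $N^{-1/p}\asymp\tilde n^{-k/d}$, for either $\nu$ we get
$$\|f^*\|^p/N\le Z+O_P(\varepsilon+b_n).\tag{1}$$

Let $f$ be any interpolator and $g=f-m$. Use Lemma 4.3 with $t=1$. Then $G_i=\Pi_hg(x_i)+(\Pi_hm-m)(x_i)$. By (A2), the last term has $p$-th moment at most $Ch^{kp}$. Young's inequality gives $h^k=(\kappa/N)^{1/p}\le C(\varepsilon+1/N)$. Hence
$$\frac{[D^kf]^p}N\ge Z+cJ(g)+c\langle1_{i\in I}H(\Pi_hg(x_i))\rangle-p\langle\lambda_i\Pi_hg(x_i)\rangle-O_P(\varepsilon+b_n).$$

By Lemma 4.5, the second and third terms dominate $c'J(g)+c'\mathcal E(f)$, up to the error in that lemma. Bound the fourth term by Lemma 4.4 with
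$$\theta=c'/p,\qquad \tau=2p/c',\qquad t^d=\min(1/\beta,\rho_0^dn).$$
In all three regimes, $\varepsilon\Theta(t)^{p_0'}\le C\beta$ and $t^{-d}\le\beta+C/n$. Therefore
$$[D^kf]^p/N\ge Z+c\,\mathcal E(f)-O_P(\beta+b_n)\big(1+[D^kf]^p/N\big).\tag{2}$$
A $\gamma$-ANM interpolator has $[D^kf]\le\gamma\|f^*\|$. Since $Z=O_P(1)$, (1) and (2) give the result. ∎

**Proof of Theorem 3.3(a).** Let $f$ be $\gamma$-ANM and $g=f-m$. Since $N\to\infty$, we have $e(g)\le\gamma^pe^*+o_P(1)$.

Suppose $2k\le d$. Take $t=c_1t_*\gamma^{-p/\varepsilon}$ with a small constant $c_1$. As $c_1^{-\varepsilon}\ge1+\varepsilon\log(1/c_1)$, we have
$$(1-C\varepsilon)t^{-\varepsilon}>\gamma^p(1+C\varepsilon)t_*^{-\varepsilon}.$$
Propositions 4.6 and 4.7(a) then force $\mathcal E(f)>\varepsilon^2t^d=c_1^d\Psi\gamma^{-pd/\varepsilon}$.

Suppose $2k>d$. If $\gamma^p\le1+c_0\Psi/2$, then $e(g)\le1-c_0\Psi/2+o_P(1)$, and Proposition 4.7(b) gives $\mathcal E(f)>c\Psi$. Otherwise take
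$$t=c_1(1+c_0\Psi/2)^{1/\varepsilon}\gamma^{-p/\varepsilon}\le1.$$
Then $(1-C\varepsilon)t^{-\varepsilon}\ge\gamma^p(1-c_0\Psi/2)$, which exceeds $e(g)$ whp. Thus
$$\mathcal E(f)>c_1^d\varepsilon^2(1+c_0\Psi/2)^{d/\varepsilon}\gamma^{-pd/\varepsilon}.$$
The prefactor exceeds $\Psi$ for small $\varepsilon$, because $\Psi/\varepsilon$ is a negative power of $\varepsilon$. ∎

**Proof of Theorem 3.3(b).** If $2k>d$, apply Theorem 3.4 to $f^*$. Let $2k\le d$. For large $n$, with probability at least $1-\eta/2$,
$$e^*\ge(1-C\varepsilon)t_*^{-\varepsilon}.$$
This is Proposition 4.6 if $2k=d$, and follows from (1) and (2) if $2k<d$.

Set $t=C_2t_*\gamma^{-p/\varepsilon}$ with $C_2$ large. The assumption on $\gamma$ ensures $t\le1$. Consider the interpolator
$$f=m+\sum_i\xi_i\,U\Big(\frac{\cdot-x_i}{tr_i}\Big).$$
By Lemma 4.2 and scaling, whp
$$\frac{\|f\|^p}{N\mu_p}\le(1+C\varepsilon)t^{-\varepsilon}\le\gamma^p(1-C\varepsilon)t_*^{-\varepsilon}.$$
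So $f$ is $\gamma$-ANM. Since $\int U^2\le C\varepsilon^2$, whp
$$\mathcal E(f)\le C\varepsilon^2t^d\langle\xi_i^2\rangle\le C\Psi\gamma^{-pd/\varepsilon}.\qquad∎$$

## 6 Conclusion

For the losses considered, the constant in the harmful overfitting bound has order $\Psi$ near the critical exponent. In the same limit, the Sobolev norm selects the $\ell^{d/k}$ Bayes predictor, whatever loss is used for evaluation.

Two gaps remain. When $2k>d$, our matching example needs $q<d/k$, so for squared loss we have only the lower bound. When $2k\le d$, the matching examples have $\gamma>1$. For the exact minimizer and $q<d/k$, we then locate the risk only between $\Psi$ and $\beta$.

## A Background

**Polynomial approximation.** We use Sobolev's representation formula (Brenner and Scott, 2008, §4.2). For each ball $B$ there is a linear map $P_B$ into polynomials of degree less than $k$ such that, for $x\in B$,
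$$f(x)-P_Bf(x)=\int_B\Gamma_B(x,z)\cdot D^kf(z)\,dz,\qquad|\Gamma_B(x,z)|\le C|x-z|^{k-d}.\tag{A1}$$
Suppose $B$ has radius $C_0\rho$ and $|\phi|\le C\rho^{-d}$. Integrating (A1) gives $\int_B\phi\,(f-P_Bf)=\int_BK\cdot D^kf$ with $|K|\le C\rho^{k-d}$.

To construct the cells, take a maximal disjoint family of balls of radius $\rho$ in $\Omega$, and intersect the Voronoi cells of their centers with $\Omega$. The interior cone condition gives the diameter bound. We have $\Pi_\rho f(x)=\int_\Omega\pi_\rho(x,z)f(z)\,dz$ with $|\pi_\rho|\le C\rho^{-d}1_{|x-z|<C_0\rho}$.

The difference of two such projections annihilates polynomials of degree less than $k$. Telescoping over dyadic scales therefore gives, for $0\le r\le R\le\rho_0$ and $\Pi_0f=f$,
$$\Pi_rf(x)-\Pi_Rf(x)=\int K_{r,R}(x,z)\cdot D^kf(z)\,dz,\qquad|K_{r,R}|\le C(r+|x-z|)^{k-d}1_{|x-z|<C_0R}.\tag{A2}$$

**Geometry of the sample.** Given $x_i$, the variable $M_i-1$ is binomial with bounded mean, and $\mathbb P(\delta_i<sh\mid x_i)\le Cs^d$. So $T_i$ has bounded conditional moments of every order, and $\mathbb E(h/r_i)^{3/2}\le C$. Likewise, $\mathbb P(\min_i|z-x_i|<sh)\le Cs^d$ shows that $1/w(z)$ has bounded moments of every order, uniformly in $z$.

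For each $s>0$ we have $\int_{B_j}w^{-s}\le C_s|B_j|$. If $j\ne i$ and $B_j$ meets $B(x_i,\rho)$, then $2r_j\le|x_i-x_j|\le\rho+r_j$, so $r_j\le\rho$. Consequently
$$\int_{\Omega'}w^{-s}\le C_s,\qquad\int_{B(x_i,\rho)}w^{-s}\le C_s\rho^d\quad(\rho\ge r_i).\tag{A3}$$

**Two probabilistic tools.** For independent centered variables and $s\ge2$, Rosenthal's inequality states that
$$\mathbb E\Big|\sum X_i\Big|^s\le C_s\Big(\sum\mathbb EX_i^2\Big)^{s/2}+C_s\sum\mathbb E|X_i|^s.$$

We also use a *local law of large numbers*. Let $X=n^{-1}\sum_QX_Q$, summed over $O(n)$ grid cubes of side $h$. Suppose $X_Q$ depends only on the samples within $O(h)$ of $Q$, and $\sup_{n,Q}\mathbb E|X_Q|^{5/4}<\infty$. Then $X-\mathbb EX\to0$ in probability.

To see this, truncate each $X_Q$ at level $M$, which costs $O(M^{-1/4})$ in $L^1$. Changing one sample changes the truncated average by $O(M/n)$, so its variance is $O(M^2/n)$ by Efron–Stein. Let $n\to\infty$ and then $M\to\infty$.

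For fixed $\varepsilon$ and $t$, the normalized sums and integrals to which we apply this law have the required form. Their local terms are bounded by polynomials in the number of nearby samples, their noise values and $\log(h/r_i)$, times at most one factor $h/r_i$.

## B Proofs from Section 4

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the open unit ball and equal to $1$ on $B(0,1/2)$. We repeatedly use
$$(k-d)p'+d=a=(a-k)p+d.$$

### B.1 The extremal profile

**Proof of Lemma 4.1.** Consider functions $v=b\log(1/|x|)+\omega(x/|x|)$, with $b\in\mathbb R$ and $\omega$ smooth on $\mathbb S$. Let $A$ be the infimum of $[D^kv|_{\mathbb S}]$ subject to $b=1$, where the norms use surface measure. Taking $\omega=0$ shows $A\le C$.

Euler's identity gives $x\cdot\nabla v=-b$, and $x\cdot\nabla D^\alpha v=-|\alpha|D^\alpha v$ for $|\alpha|\ge1$. Hence $|b|+|D^jv|\le C|D^kv|$ on $\mathbb S$ for $1\le j\le k$. In particular $A\ge c$.

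(a) The functional $D^kv|_{\mathbb S}\mapsto b$ has norm $1/A$. By Hahn–Banach, it is integration against a field $\sigma$ on $\mathbb S$ of dual norm $1/A$. Extend $\sigma$ homogeneously with degree $k-d$. Polar coordinates give the stated norm on balls.

For $\varphi\in C_c^\infty$, define
$$v(x)=\int_0^\infty\big(\varphi(sx)-\varphi(0)1_{s<1}\big)\frac{ds}s.$$
Then $v(rx)=v(x)+\varphi(0)\log(1/r)$, so $v$ has the above form with $b=\varphi(0)$. Also $D^kv(x)=\int_0^\infty s^{k-1}D^k\varphi(sx)\,ds$. Therefore
$$\varphi(0)=\int_{\mathbb S}\sigma\cdot D^kv=\int_{\mathbb R^d}\sigma\cdot D^k\varphi.$$
Density extends this to compactly supported $\varphi\in W^{k,p}$.

(b) Choose $v$ with $b=1$, $\int_{\mathbb S}\omega=0$ and $[D^kv|_{\mathbb S}]\le A+\varepsilon$. Poincaré's inequality bounds $\omega$ in $W^{k,p_0}(\mathbb S)$. Since $kp_0>d-1$, we get $|\omega|\le C$.

We claim that $A_\alpha:=\|D^\alpha v\|_{L^p(\mathbb S)}\ge c$ for every $|\alpha|=k$. Let $\Delta^\alpha$ be the mixed difference with unit steps. On a fixed small ball about $0$ we have $|\Delta^\alpha v|\ge1$, because $v(x)$ is large while the other terms are bounded. For almost every $x$, $\Delta^\alpha v(x)$ is an average of translates of $D^\alpha v$ over a box of dimension at most $k<d$ that misses the origin. Integrating over the small ball gives
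$$c\le\|D^\alpha v\|_{L^1(B(0,k+1))}\le CA_\alpha.$$

Now set $U=\chi U_0$, where $U_0=1-|x|^a+a|x|^a\omega(x/|x|)$. Then
$$\nabla U_0=a|x|^a\big(\nabla v+a\,\omega\,\nabla\log|x|\big).$$
For $1\le|\alpha|\le k$, it follows that
$$D^\alpha U_0(x)=a|x|^{a-|\alpha|}(D^\alpha v+aE_\alpha)(x/|x|),\qquad\|E_\alpha\|_{L^p(\mathbb S)}\le C.$$
This gives the pointwise bounds. These are also the weak derivatives, since $d\ge2$ and they are locally integrable. For $|\alpha|=k$, polar integration gives
$$\kappa_\alpha=a^{p-1}(A_\alpha+O(a))^p+O(a^p)=a^{p-1}A_\alpha^p(1+O(a)),$$
which proves the remaining claims. ∎

### B.2 The two energy inequalities

**Proof of Lemma 4.2.** Put $S=\sum_ir_i^{-\varepsilon}|\zeta_i|^p$ and let $|\alpha|=k$. Disjoint supports give $\|D^\alpha F\|_p^p=\kappa_\alpha S$. Since $\int_0^1(1+\log(1/\rho))^{-2}d\rho/\rho=1$, we also have $\int w|D^\alpha F|^p\le Ca^pS$.

Use $|s_1+s_2|^p\le(1+Cw)|s_1|^p+Cw^{1-p}|s_2|^p$ and $\kappa_\alpha\ge c\kappa$ to get
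$$\|D^\alpha(u+F)\|_p^p\le\kappa_\alpha\Big((1+C\varepsilon)S+\frac C\kappa\int w^{1-p}|D^ku|^p\Big).$$
Combine the components and use $r_i^{-\varepsilon}\le h^{-\varepsilon}(1+\varepsilon h/r_i)$. For $j<k$, the bound follows by scaling from $\|D^jU\|_p\le Ca$ and $d-jp\ge p-\varepsilon$. ∎

For the converse, we first localize Lemma 4.1(a).

**Lemma B.1.** *For $x\in\Omega$ and $0<\rho\le\rho_0$,*
$$f(x)-\Pi_\rho f(x)=\int\Big(\sigma(z-x)1_{|z-x|<\rho}+K'_\rho(z-x)+K''_\rho(x,z)\Big)\cdot D^kf(z)\,dz.$$
*Here $K'_\rho$ is supported in $\{\rho/2\le|z|\le\rho\}$, $\|K'_\rho\|_{p'}^{p'}\le C\rho^a$, and $|K''_\rho|\le C\rho^{k-d}1_{|z-x|<C_0\rho}$.*

*Proof.* Rescale to $x=0$ and $\rho=1$. Let $B=B(0,C_0)$, $f_0=f-P_Bf$ and $\mathcal A=\{1/2<|z|<1\}$. The left side equals $f_0(0)-\Pi_1f_0(0)$. Applying Lemma 4.1(a) to $\chi f_0$ gives
$$f_0(0)=\int_{B(0,1)}\sigma\cdot D^kf+\mathcal L(f_0),\qquad\mathcal L(u)=\int_{\mathcal A}\sigma\cdot\big(D^k(\chi u)-D^ku\big).$$
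The functional $\mathcal L$ has norm at most $C$ on $W^{k,p}(\mathcal A)$.

Let $P$ be the $L^2(\mathcal A)$ projection onto polynomials of degree less than $k$. Then $\mathcal L(f_0)=\mathcal L(f-Pf)+\mathcal L(Pf_0)$. By Poincaré's inequality, $|\mathcal L(f-Pf)|\le C\|D^kf\|_{L^p(\mathcal A)}$, and Hahn–Banach yields $K'$. The remainder $\mathcal L(Pf_0)-\Pi_1f_0(0)$ integrates $f_0$ against a bounded function on $B$, so (A1) yields $K''$. ∎

**Proof of Lemma 4.3.** Let $r=th$. In this proof, define $r_i$, $B_i$ and $w$ with $r$ in place of $h$, leaving $M_i$ and $T_i$ unchanged. Then (A3) still holds, and $M_i^{p'-1}\log(er/r_i)\le T_i$. Put
$$E=\int w|D^kf|^p,\qquad E_i=\frac1{M_i}\int_{B(x_i,C_0r)}w|D^kf|^p,\qquad E_i'=\big[(1-w/2)^{1/p}1_{B_i}D^kf\big]^p.$$

Since $\nu\le p$, Minkowski's inequality gives $[D^kf]^p\ge\sum_iE_i'+cE$. If a point lies in $M$ of the balls $B(x_i,C_0r)$, each of them has $M_i\ge M$. Hence $\sum_iE_i\le E$. Hölder's inequality and (A3) give $E\ge cNJ(f)$. Altogether,
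$$[D^kf]^p\ge cNJ(f)+\sum_i(E_i'+cE_i).\tag{B1}$$

By Lemma B.1 and (A2),
$$f(x_i)-\Pi_rf(x_i)=\int_{B_i}\sigma(\cdot-x_i)\cdot D^kf+\int K_i\cdot D^kf,$$
where $K_i=K'_{r_i}(\cdot-x_i)+(K''_{r_i}+K_{r_i,r})(x_i,\cdot)$. The weight $w$ is radial on $B_i$, so
$$\big[(1-w/2)^{-1/p}1_{B_i}\sigma(\cdot-x_i)\big]_*^{p'}\le A^{-p'}\int_0^{r_i}\rho^{a-1}(1+Cw)\,d\rho\le A^{-p'}r^a(a^{-1}+C).$$
On the support of the $K'$ term we have $w\ge c$. Applying (A3) on dyadic balls to the other two terms gives
$$\int|K_i|^{p'}w^{1-p'}\le Cr^a\log(er/r_i).$$
Hölder's inequality, first for the integrals and then for their two-term sum, now yields
$$|f(x_i)-\Pi_rf(x_i)|\le(E_i'+cE_i)^{1/p}\big(A^{-p'}r^a(a^{-1}+CT_i)\big)^{1/p'}.$$
Inserting this into (B1) proves the first claim.

For the second, write $s_i=1+C\varepsilon T_i$. Young's inequality gives
$$s_i^{1-p}|\xi_i-G_i|^p\ge p\lambda_i(\xi_i-G_i)-(p-1)s_i|\lambda_i|^{p'}\ge|\xi_i|^p-p\lambda_iG_i-C\varepsilon T_i(1+|\xi_i|)^{p_0+1},$$
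because $p_0$ and $(p_0-1)p'$ both equal $p+O(\varepsilon)$.

For $i\in I$, the function $G\mapsto|\xi_i-G|^p$ exceeds its tangent at $0$ by at least $cG^2(|\xi_i|+|G|)^{p-2}\ge c'H(G)$. Thus
$$s_i^{1-p}|\xi_i-G_i|^p\ge|\xi_i|^p-p\lambda_iG_i+cH(G_i)-C\varepsilon T_i(1+|G_i|).$$
Here $|G_i|\le1+H(G_i)$ and $\varepsilon T_i\le\sqrt\varepsilon$, so the term involving $|G_i|$ can be absorbed. Average over $i$, with $Y=C\langle T_i(1+|\xi_i|)^{p_0+1}\rangle$. ∎

### B.3 Fluctuation bounds

**Proof of Lemma 4.4.** (a) The left side is $\int_\Omega g\Lambda$, where $\Lambda(z)=\langle\lambda_i\pi_{th}(x_i,z)\rangle$. Since $|gs|\le H(g)+s^2+|s|^{q'}$, it is at most
$$\tau^{-1}\int_\Omega\big(H(g)+|\tau\Lambda|^2+|\tau\Lambda|^{q'}\big).$$
For $s\ge2$, Rosenthal's inequality and the restriction on $\tau$ give
$$\mathbb E|\tau\Lambda(z)|^s\le C\tau^s(t^{-ds/2}+t^{d-ds})\le C\tau^2t^{-d}.$$

(b) The left side is $\int V\cdot D^kg$, where $V(z)=\langle\lambda_iK_{h,th}(x_i,z)\rangle$. By (A2), $|K_{h,th}|/n\le Ch^k$ and $n^{-1}\int|K_{h,th}(x,z)|^2dx\le Ch^{2k}\Theta(t)^2$. Rosenthal's inequality gives $\mathbb E\|V\|_{q'}^{q'}\le C(h^k\Theta(t))^{q'}$. By Hölder's and Young's inequalities,
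$$\int V\cdot D^kg\le h^{-k}\|V\|_{q'}(\kappa J(g))^{1/p}\le\theta J(g)+C_\theta\,\varepsilon\,(h^{-k}\|V\|_{q'})^{p'}.$$
Note that $p'\le p_0'$. In both parts, Markov's inequality and the local law of large numbers give the stated properties of $Y$. ∎

**Proof of Lemma 4.5.** By perturbing a unisolvent set, we can fix finitely many small balls $D_l$ in the unit ball such that
$$\sup_{B(0,C_0)}|P|\le C\max_l|P(z_l)|$$
for all $z_l\in D_l$ and all polynomials $P$ of degree less than $k$. Call their rescaled copies in $B_Q$ the *test balls* of the cell $Q$.

Let $L=\varepsilon^{-\vartheta}$ and $R=Lh$. If $\vartheta d\le p_0-1$, then $R^d\le1/\tilde n\le\rho_0^d$. Call a cell at scale $R$ *good* if both of the following hold:

- each test ball contains at least $cL^d$ inputs with $C_1^{-1}\le|\xi_i|\le C_1$;
- every input in the cell has $T_i\le L$.

By Chernoff's bound and the moments of $T_i$, a cell fails with probability at most $Ce^{-cL^d}+C_sL^{d-s}$ for every $s$. So the union $\Omega_b$ of the failing cells has volume $O_P(\varepsilon^s)$ for every $s$.

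*Good cells.* For each $P$ there is a test ball on all of which $|P|\ge c\sup_Q|P|$. Hence $\int_QH(P)\le Cn^{-1}\sum_{i\in I,\,x_i\in Q}H(P(x_i))$. Take $P=\Pi_Rg$ and use $H(s_1+s_2)\le4H(s_1)+4|s_2|^q$. This gives
$$\int_{\Omega\setminus\Omega_b}H(g)\le C\langle1_{i\in I}H(\Pi_hg(x_i))\rangle+C\int_\Omega|g-\Pi_Rg|^q+C\big\langle1_{i\in I}|(\Pi_hg-\Pi_Rg)(x_i)|^q\big\rangle.$$

A ball of radius $h$ contains at most $L$ inputs indexed by $I$. Thus $\langle1_{i\in I}|K_{h,R}(x_i,z)|\rangle\le CLR^k$, while $\int|K_{h,R}(x_i,z)|\,dz\le CR^k$. By Schur's test and (A2), the last two terms are at most
$$CLR^{kq}\|D^kg\|_{L^q(\Omega')}^q=CL^{1+kq}(\kappa J(g))^{q/p}\le CJ(g)+CL^C\kappa^{q/(p-q)}.$$
Now $\kappa^{q/(p-q)}\asymp\varepsilon^{q(p_0-1)/(p_0-q)}$, and this exponent exceeds $1$ because $q>1$. Fix $\vartheta$ so small that the last term is at most $C\varepsilon$.

*Failing cells.* Let $\Omega_j$ be the set of $x$ for which $j\ge0$ is the first index such that all test balls of its cell at scale $2^jh$ contain an input. Then $\mathbb E|\Omega_j|\le Ce^{-c2^{jd}}$. With probability at least $1-Ce^{-cn}$, the sets $\Omega_j$ with $2^jh\le\rho_0$ cover $\Omega$.

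Let $x\in\Omega_j$ and $B=B(x,C_02^jh)$. The test balls and $g(x_i)=\xi_i$ give
$$|g(x)|\le C\max_{x_i\in B}|\xi_i|+C\sup_B|g-P_Bg|.$$
By (A1) and Hölder's inequality, $\sup_B|g-P_Bg|^p\le C\kappa^{-1}(2^jh)^\varepsilon\int_B|D^kg|^p$. Integrating in $x$ yields
$$\int_{\Omega_j}|g|^p\le C2^{jkp}\big(Z+[D^kg]^p/N\big).$$
Put $s=(1-q/p)/2$. Hölder's inequality on each $\Omega_j\cap\Omega_b$ gives
$$\int_{\Omega_b}|g|^q\le C\big(Z+[D^kg]^p/N\big)^{q/p}\,|\Omega_b|^s\sum_j2^{jkq}|\Omega_j|^s.$$
The sum has bounded expectation and $|\Omega_b|^s=O_P(\varepsilon)$, which finishes the proof. ∎

### B.4 Propositions 4.6 and 4.7 when $2k\ne d$

Since $H$ increases with $q$, we may assume $q<p_0$ here and in B.5.

**Upper bounds on $e^*$.** Apply Lemma 4.2 with $u=0$ and $\zeta_i=\xi_i$. The local law of large numbers gives $e^*\le1+C\varepsilon$ whp, since $m$ and the lower-order derivatives contribute $o_P(N^{1/p})$ to $\|m+F\|$.

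Let $2k>d$, so that $p<2$. Take the cells at scale $R=th$ with $t^d=1/\Psi$, and let $\chi_Q$ be $\chi$ rescaled to $B_Q$. For a small constant $\theta$, define
$$\psi_i=|\xi_i|^{p-1}\operatorname{sgn}\xi_i,\qquad z_Q=\sum_i\psi_i\chi_Q(x_i),\qquad u=\theta\sqrt\Psi\sum_Q\operatorname{sgn}(z_Q)\chi_Q.$$
We have $\mathbb Ez_Q^2\asymp t^d$ and $\mathbb Ez_Q^4\le Ct^{2d}$, so $\mathbb E|z_Q|\ge ct^{d/2}$. There are at least $cnt^{-d}$ cells. Hence $\langle\psi_iu(x_i)\rangle\ge c\theta\Psi$ whp.

For $1<p<2$ we have $|\xi_i-s|^p\le|\xi_i|^p-p\psi_is+Cs^2|\xi_i|^{p-2}$, and $\mathbb E|\xi|^{p-2}\le C$. So whp
$$\langle|\xi_i-u(x_i)|^p\rangle\le Z-c\theta\Psi+C\theta^2\Psi.$$
By (A3) and $\Psi^{p/2}\asymp\kappa$,
$$N^{-1}\int w^{1-p}|D^ku|^p\le C\theta^p\Psi^{p/2}t^{-kp}/\kappa\le C\theta^p\Psi.$$
Apply Lemma 4.2 with $\zeta_i=\xi_i-u(x_i)$. The interpolator $m+u+F$ shows that whp
$$e^*\le1-c\theta\Psi+C\theta^p\Psi+C\varepsilon.$$
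Fix $\theta$ small. Since $\varepsilon=o(\Psi)$, this gives $e^*\le1-c_0\Psi$.

**Proposition 4.7(a).** Lemma 4.4(a) with $\tau=\varepsilon t^d$ shows that, whp, for all $g$,
$$\int_\Omega H(g)\le\varepsilon^2t^d\quad\Longrightarrow\quad\langle\lambda_i\Pi_{th}g(x_i)\rangle\le C\varepsilon.\tag{B2}$$
This holds in every regime, provided $t^d\le1/\varepsilon$. For $t\le1$, Lemma 4.3 applied to $g$ then gives $\mu_pe(g)\ge t^{-\varepsilon}(Z-C\varepsilon)$. Finally, $Z\to\mu_p$.

**Proposition 4.7(b).** Let $\theta_1$ be a small constant and suppose $\int_\Omega H(g)\le\theta_1^3\Psi$. Apply Lemma 4.3 to $g$ at scale $h$. Bound its linear term by Lemma 4.4 with $t^d=\theta_1/\Psi$ and $\tau=\theta_1^2$, choosing $\theta$ independently of $\theta_1$ so that $J(g)$ is absorbed. With $s=(k-d/2)/(d-k)>0$, we have $\varepsilon\Theta(t)^{p_0'}=\theta_1^s\Psi$. Thus whp
$$e(g)\ge1-C\varepsilon-C(\theta_1+\theta_1^s)\Psi.$$
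This is at least $1-c_0\Psi/4$ once $\theta_1$, and then $\varepsilon$, are small. ∎

### B.5 Propositions 4.6 and 4.7 when $2k=d$

Here $p=2+2\varepsilon/d$, $\lambda_i=\xi_i$ and $\mu_p=1+O(\varepsilon)$.

**Lower bounds.** Let $R=th$, and let $K_i$ be the full kernel of Lemma B.1 for $x=x_i$ and $\rho=R$. Then
$$\|K_{i,\alpha}\|_{p'}^{p'}\le\|\sigma_\alpha1_{B(0,R)}\|_{p'}^{p'}+CR^a.$$
Indeed, the cross term with $K'$ is bounded by Hölder's inequality on the annulus. The cross term with $K''$ is bounded because $|\sigma|^{p'-1}$ is homogeneous of degree $a-k>-d$.

Let $\tilde\xi$ be the residual of $(\xi_i)$ after a least squares fit, on each cell at scale $R$, by polynomials of degree less than $k$. For $\zeta\in\{\xi,\tilde\xi\}$, put $\Sigma=\sum_i\zeta_iK_i$. Given the inputs, $\Sigma_\alpha(z)$ is a centered Gaussian variable with variance at most $\sum_iK_{i,\alpha}(z)^2$. Since $p'<2$, its $p'$-th absolute moment is at most $\sum_i|K_{i,\alpha}(z)|^{p'}$. By the local law of large numbers, whp
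$$[\Sigma]_*^{p'}\le(1+C\varepsilon)\,nA^{-p'}R^a/a,\qquad\text{so}\qquad[\Sigma]_*^p\le(1+C\varepsilon)\,n^pt^\varepsilon/N.$$
For every $g$ with $g(x_i)=\xi_i$, duality gives
$$\big|\langle\zeta_i(\xi_i-\Pi_Rg(x_i))\rangle\big|^p=\Big|\frac1n\int\Sigma\cdot D^kg\Big|^p\le(1+C\varepsilon)\,t^\varepsilon e(g).$$

With $\zeta=\xi$, this and (B2) prove Proposition 4.7(a).

Now take $\zeta=\tilde\xi$ and $t=t_*$. Then $\langle\tilde\xi_i\Pi_Rg(x_i)\rangle=0$. Given the inputs, $\sum_i\tilde\xi_i\xi_i$ is chi-squared with at least $n-CR^{-d}=n(1-C\varepsilon)$ degrees of freedom. So whp $e(g)\ge(1-C\varepsilon)t_*^{-\varepsilon}$ for every such $g$. Taking $g=f^*-m$ gives the lower bound on $e^*$.

**Upper bound.** Let $R=t_*h$. We use wide overlapping bumps and correct their interference with narrow ones. Define
$$U_j=U\Big(\frac{\cdot-x_j}R\Big),\qquad\tilde U_i=U\Big(\frac{\cdot-x_i}{\varepsilon r_i}\Big),\qquad\Phi_j=U_j-\sum_{i\ne j}U_j(x_i)\tilde U_i.$$
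Then $\Phi_j(x_i)=1_{i=j}$, so $F=\sum_j\xi_j\Phi_j$ interpolates the noise.

Fix $|\alpha|=k$. Given the inputs, $|D^\alpha F|^p$ has mean $\mu_pS^{p/2}$, where $S=\sum_j|D^\alpha\Phi_j|^2$. Put $u_j=|D^\alpha U_j|^2$ and $V_i=\sum_{j\ne i}U_j(x_i)^2$. The narrow bumps have disjoint supports, so $S\le S_0+S_1+2S_2$ with
$$S_0=\sum_ju_j,\qquad S_1=\sum_i1_{B(x_i,\varepsilon r_i)}\sum_{j\ne i}u_j,\qquad S_2=\sum_iV_i|D^\alpha\tilde U_i|^2.$$
We compare each term with $N_\alpha=nR^{-\varepsilon}\kappa_\alpha$.

*The term $S_0$.* Since $2k=d$, scale invariance gives
$$\bar u:=\sup_z\mathbb ES_0(z)\le Cn\|D^kU\|_2^2\le Cn\varepsilon=CR^{-d}.$$
Let $s=p/2-1=\varepsilon/d$. Jensen's inequality and $(1+x)^s\le1+2s\sqrt x$ give
$$\mathbb ES_0^{p/2}\le n\,\mathbb E\big[u_1(u_1+\bar u)^s\big]\le n\,\mathbb E\big[u_1^{p/2}+2s\,\bar u^{1/2}u_1^{(p-1)/2}\big].$$
Lemma 4.1 gives $\int|D^kU|^{p-1}\le Ca^{p-1}\le C\kappa_\alpha$. Integrating and rescaling, we obtain
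$$\mathbb E\int S_0^{p/2}\le(1+C\varepsilon)N_\alpha.$$

*The term $S_1$.* By disjointness, $r_i\le h$ and independence,
$$\mathbb ES_1(z)^{p/2}\le n\,\mathbb P(|x_1-z|<\varepsilon h)\,\mathbb ES_0(z)^{p/2}\le C\varepsilon^d\,\mathbb ES_0(z)^{p/2}.$$
Hence $\mathbb E\int S_1^{p/2}\le C\varepsilon^{p/2}N_\alpha$.

*The term $S_2$.* The logarithmic bound on $U$ gives $\mathbb EV_i^2\le Ca^4(t_*^{2d}+t_*^d)\le C\varepsilon^2$. Also $(\varepsilon r_i)^{-\varepsilon}\le CR^{-\varepsilon}(h/r_i)^\varepsilon$. By Hölder's inequality,
$$\mathbb E\int S_2^{p/2}=n\kappa_\alpha\,\mathbb E\big[V_1^{p/2}(\varepsilon r_1)^{-\varepsilon}\big]\le C\varepsilon^{p/2}N_\alpha.$$

Minkowski's inequality in $L^{p/2}$ now gives $\mathbb E\|D^\alpha F\|_p^p\le(1+C\varepsilon)\mu_pN_\alpha$. The local law of large numbers gives the same bound whp, with a larger $C$. Combining the components and using Lemma 4.1(b), we get $e(F)\le(1+C\varepsilon)t_*^{-\varepsilon}$.

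For fixed $\varepsilon$ and $j<k$, scaling gives $\mathbb E\|D^jF\|_p^p=O(h^{-jp})=o(N)$. The interpolator $m+F$ therefore shows that $e^*\le(1+C\varepsilon)t_*^{-\varepsilon}$ whp. ∎
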